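# Sharp Limits of Plug-in Inverse Covariance Estimation via the Joint Graphical LASSO in Gaussian Multiple Response Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The plug-in method of Lee and Liu estimates the inverse error covariance matrix of a multiple response regression by applying the graphical LASSO to the responses and predictors together. We determine how many irrelevant predictors this step tolerates. The data are Gaussian, the numbers of responses and relevant predictors are fixed, and the design ranges over well-conditioned covariance matrices of dimension at most $p$. Let $\tau$ be the largest $L_1$ norm of a column of the coefficient matrix. When $p\log p=o(n)$, for every deterministic penalty $\lambda\to0$, the estimator is uniformly consistent if and only if $\tau\le1$ or $\lambda^2p^{3/2}\to0$. For $\tau>1$ and the usual penalty, the critical dimension is therefore $(n/\log n)^{2/3}$, although the unpenalized estimator is consistent for all $p=o(n)$. For $\tau<1$, a suitable penalty gives consistency whenever $\log p=o(n)$, with no sparsity assumption on the design. We also compute the incorrect limit of the estimator on nearly orthogonal designs. In an example with independent errors, the plug-in regression estimator selects the true model, but its asymptotic variance exceeds that of separate regressions by an arbitrarily large factor.

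**Keywords:** GLASSO; Inverse covariance matrix estimation; Lower bound; Multiple response; Oracle property; Phase transition

## 1. Introduction

When several responses are regressed on the same predictors, correlation among the errors can be used to improve sparse estimation of the coefficient matrix $B$. This requires an estimator of the inverse error covariance matrix $C$. Rothman et al. [12] estimated the two matrices jointly. Lee and Liu [8] proposed, among other methods, the plug-in joint weighted LASSO (PWL). It applies the graphical LASSO (GLASSO) of Friedman et al. [5] to the combined vector of responses and predictors, and takes the response block as $\hat C$. They proved that PWL has the oracle properties when the dimension is fixed and $\hat C$ is consistent. How far this result extends depends on how many predictors $\hat C$ can tolerate.

The general theory of the GLASSO gives a partial answer. The bounds of Rothman et al. [11] and Ravikumar et al. [10] depend on the sparsity of the whole inverse covariance matrix. If its predictor block is dense, they require $p^2\log p$ to be small compared with $n$. Yuan and Zhang [16] argued that a dense predictor block harms the estimation of the other blocks, and proposed an estimator that leaves this block unpenalized. Meinshausen [9] and Heinävaara et al. [6] gave fixed-dimensional examples in which the GLASSO selects the wrong graph, and the latter authors observed numerically that the scale of the regression coefficients matters. In fixed dimension, however, $\hat C$ is consistent whenever $\lambda\to0$. To our knowledge, the range of dimensions in which it stays consistent has not been determined.

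In this paper, we determine this range for Gaussian data with well-conditioned designs and fixed numbers of responses and relevant predictors. It depends on $B$ only through the largest column $L_1$ norm $\tau$. If $\tau<1$ and $\lambda$ is a large enough multiple of $\{\log(np)/n\}^{1/2}$, the error is $O_P(\lambda)$ however dense the predictor block is. If $\tau>1$ and $\lambda\asymp(\log n/n)^{1/2}$, there are three regimes.

| Maximal number of predictors | Worst-case error of $\hat C$ |
|---|---|
| $p\ll(n/\log n)^{1/2}$ | $O_P\{(\log n/n)^{1/2}\}$ |
| $(n/\log n)^{1/2}\ll p\ll(n/\log n)^{2/3}$ | of exact order $p^{3/2}\log n/n$ |
| $p\gtrsim(n/\log n)^{2/3}$ | does not tend to zero |

The dimension allowed by [10, 11] can thus be raised from about $n^{1/2}$ to about $n^{2/3}$, and no further. The lower bound concerns this estimator and is not a minimax bound. For example, the two-stage method of Chen et al. [4] allows $p\gg n$.

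Section 2 describes the estimator and constructs the unfavorable designs. Section 3 gives the matching bounds and the limit of $\hat C$. Section 4 shows the effect on PWL, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2. Methodology

We observe $n$ independent copies of $(y,x)$, where
$$y=B^Tx+\varepsilon,\qquad x\sim N(0,A),\qquad \varepsilon\sim N(0,\Sigma),$$
$\varepsilon$ is independent of $x$, $y\in\mathbb R^m$, and $C=\Sigma^{-1}$. The data matrices are $Y$ and $X$, and $\mathcal E=Y-XB$. Only the first $r$ predictors are relevant. Their coefficient matrix is $B_0$ and their covariance matrix is $A_0$. The subscript $0$ refers to these predictors and the subscript $g$ to the others. Put
$$\tau=\max_{k}\sum_j|\beta_{jk}|.$$

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The norms $|\cdot|_1$ and $|\cdot|_\infty$ are entrywise, and $|\cdot|_{\rm off}$ is the sum of the absolute off-diagonal entries. A bar over a vector denotes the mean of its entries.

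### 2.1. The Plug-in Estimator

Let $\Gamma$ be the covariance matrix of $(y,x)$ and $S$ its sample second moment matrix. Centering, as in [8], amounts to losing one observation and rescaling by $(n-1)/n$, so we omit it. For $\lambda>0$, the GLASSO estimator is
$$\hat\Theta=\operatorname*{argmin}_{\Theta\succ0}\{\operatorname{tr}(S\Theta)-\log\det\Theta+\lambda|\Theta|_{\rm off}\}.\tag{1}$$
It exists and is unique when $S$ has a positive diagonal [10]. It is characterized by
$$\hat W:=\hat\Theta^{-1}=S+\lambda\hat Z,\qquad \hat Z_{jj}=0,\quad|\hat Z|_\infty\le1,\quad \hat Z_{jk}\hat\Theta_{jk}=|\hat\Theta_{jk}|\quad(j\ne k).\tag{2}$$
The estimator of [8] is $\hat C=\hat\Sigma^{-1}$, where $\hat\Sigma=\hat W_{yy}-\hat W_{yx}\hat W_{xx}^{-1}\hat W_{xy}$. Equivalently, $\hat C=\hat\Theta_{yy}$. PWL then minimizes
$$\operatorname{tr}\{(Y-XB)\hat C(Y-XB)^T\}+\lambda_1\sum_{j,k}w_{jk}|\beta_{jk}|.\tag{3}$$

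### 2.2. An Unfavorable Design

Our designs are built from a graph on whose edges no matrix of small nuclear norm can concentrate.

**Lemma 1** (Existence of the graph). *There is an absolute constant $K_0$ such that, for every $N$, some graph on $N$ vertices has an adjacency matrix $G$ with the following properties. The matrix $M=G-\frac14(\mathbf 1\mathbf 1^T-I)$ satisfies $\|M\|\le K_0\sqrt N$, and for every symmetric $D$,*
$$\sum_{j,k}G_{jk}|D_{jk}|\le\tfrac14|D|_{\rm off}+K_0\sqrt N\,\|D\|_*.\tag{4}$$

Let $\zeta\in\{-1,1\}^r$ be the sign vector of a column of $B_0$ with $L_1$ norm $\tau$, where zeros receive the sign $+1$. For a small $h>0$, put
$$\alpha=\frac h{\sqrt N},\qquad \mu=\frac{\alpha}{4K_0},\qquad H=4\mu M,$$
$$A(N,h)=\begin{pmatrix}A_0&-\alpha A_0\zeta\mathbf 1^T\\-\alpha\mathbf 1\zeta^TA_0&I-H\end{pmatrix}.\tag{5}$$
The $N$ irrelevant predictors have unit variances. Since $\|H\|\le h$,
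$$\|A(N,h)-\operatorname{diag}(A_0,I)\|\le h(1+\|A_0\zeta\|).\tag{6}$$

An informal calculation, which the proofs do not use, explains this choice. The inverse of $I-H$ is close to $I+H$, in which about three quarters of the off-diagonal entries equal $-\mu$. Adding $\mu\mathbf 1\mathbf 1^T$ removes these entries. This saves order $\lambda\mu N^2$ in the penalty and costs only order $\mu N$ in the likelihood. When $\lambda N$ is large, the GLASSO therefore creates a spurious eigenvalue $\mu N\asymp h\sqrt N$.

Next, if $\tau>1$, a response is a cheaper regressor for $x_g$ in $L_1$ norm than the predictors that generate it. The GLASSO gives it a coefficient of order $\lambda$ for each of the $N$ irrelevant predictors. These coefficients would ordinarily change $\hat C$ by order $\lambda^2N$. The spurious eigenvalue amplifies the change to order $h\lambda^2N^{3/2}$.

## 3. Asymptotic Properties

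We use the following conditions throughout.

- **(A1)** The integers $m,r$ and the matrices $B_0$, $A_0\succ0$, $\Sigma\succ0$ are fixed.
- **(A2)** The design $A$ belongs to $\mathcal D_p$, the set of covariance matrices of dimension at most $p=p_n$ with leading block $A_0$ and eigenvalues in $[1/\kappa,\kappa]$. Here $\kappa>1$ is fixed, and the eigenvalues of $A_0$ lie in $(1/\kappa,\kappa)$.
- **(A3)** The penalty $\lambda=\lambda_n>0$ is deterministic and tends to zero.

The letter $K$ denotes constants that depend only on the fixed quantities in (A1) and (A2). Define
$$\Delta=\min\{\|\hat C-C\|,1\},\qquad \delta_n=n^{-1/2}+\lambda+p/n.$$
We regard $\delta_n$ as the baseline error. It combines the error rate of the unpenalized estimator with the usual shrinkage bias.

### 3.1. Upper bounds

Let $\Theta^\circ,W^\circ,Z^\circ$ be the matrices in (2) when the GLASSO is applied to $S_{xx}$ alone, as in the first stage of the method of Witten and Tibshirani [14]. They do not depend on the errors. Put $\nu=X^T\mathcal E/n$ and
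$$Q=\min_{|V|_\infty\le1}\big\|(\Theta^\circ)^{1/2}(\nu+\lambda V-\lambda Z^\circ B)\big\|_F^2.\tag{7}$$
The following deterministic lemma shows that $Q$ controls the error from both sides.

**Lemma 2** (Reduction to the predictors). *Suppose that the diagonal entries of $S_{xx}$ are at most $2\kappa$. Let $\eta=\|\mathcal E^T\mathcal E/n-\Sigma\|+m(1+\tau)^2\lambda$. Then*
$$\Delta\le K(Q+\eta),\qquad \min(Q,1)\le K(\Delta+\eta).$$

Since $|Z^\circ B|_\infty\le\tau$, the matrix $V$ in (7) can cancel $Z^\circ B$ whenever $\tau\le1$. This is the source of the threshold.

**Theorem 1** (Upper bounds). *Under (A1)–(A3), the following hold uniformly over $\mathcal D_p$.*

1. *If $\tau<1$ and $(1-\tau)\lambda\ge K_1\{\log(np)/n\}^{1/2}$ for a large enough constant $K_1$, then $\Delta=O_P(\lambda)$.*
2. *If $\tau\le1$ and $p=o(n)$, then $\Delta=O_P(\delta_n)$.*
3. *If $\tau>1$ and $p=o(n)$, then $\Delta=O_P(\delta_n+\lambda^2p^{3/2})$. The last term can be omitted if $\lambda p\le1/(4\kappa)$.*

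The proofs of parts 1 and 2 use neither the sparsity of $B$ nor a lower bound on the eigenvalues of $A$. Yu and Bien [15] obtained design-free bounds of a similar kind for other estimators of a scalar error variance.

### 3.2. A matching lower bound

The next lemma describes the GLASSO solution for the design (5). Its proof is a sparse plus low-rank recovery argument in the spirit of Candès et al. [2] and Chandrasekaran et al. [3]. Here the term $\operatorname{tr}(S\Theta)$ acts as the nuclear norm penalty.

**Lemma 3** (The spurious eigenvalue). *Let $A=A(N,h)$. Apply the GLASSO either to $(y,x)$ or to $x$ alone. Write $\Gamma,S,\Theta,W,Z$ for the corresponding matrices, and let $c$ index the variables outside $g$. Put*
$$e=\lambda+|S-\Gamma|_\infty,\qquad \rho=h+\frac1{\lambda N}+\frac e\alpha,\qquad L=W_{gc}W_{cc}^{-1}.$$
*There is a constant $\rho_0>0$ such that the following hold whenever $\rho\le\rho_0$ and $\|S_{gg}-\Gamma_{gg}\|\le1/8$.*

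1. *$|L-L^*|_\infty\le Ke$, where the column of $L^*$ is $-\alpha\zeta_i\mathbf 1$ for the $i$-th relevant predictor and zero for a response.*
2. *$|(\Theta_{gg}-\mu\mathbf 1\mathbf 1^T)v|_1\le K\rho\mu N^2|v|_\infty$ for every $v\in\mathbb R^N$.*
3. *If $l$ and $z$ are corresponding columns of $L$ and $Z_{gc}$, then $|\bar l|+\bar z\,\bar l\le K\rho|l|_\infty$. For the $i$-th relevant predictor, $|\bar z-\zeta_i|\le K\rho$.*

Lemma 3 does not require $\lambda$ to exceed the sampling error. It therefore covers penalties below the usual level as well.

**Theorem 2** (Lower bound). *Assume (A1)–(A3), $\tau>1$, $p\log p=o(n)$ and $\lambda p\to\infty$. There are a constant $c_0>0$ and designs $A_n\in\mathcal D_p$ of the form (5) under which*
$$\Delta\ge c_0\min(1,\lambda^2p^{3/2})-O_P(\delta_n).$$

If also $\lambda\ge n^{-1/2}$, the term $\delta_n$ is negligible, so $\min(1,\lambda^2p^{3/2})$ is the exact worst-case order. The error then has a jump. It is $O_P(\lambda)$ while $\lambda p$ is small, and it exceeds $\sqrt\lambda$ as soon as $\lambda p\to\infty$.

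Call $\hat C$ *uniformly consistent* if $\sup_{A\in\mathcal D_p}P_A(\|\hat C-C\|>\epsilon)\to0$ for every $\epsilon>0$.

**Corollary 1** (Exact condition for consistency). *Assume (A1)–(A3) and $p\log p=o(n)$. Then $\hat C$ is uniformly consistent if and only if*
$$\tau\le1\qquad\text{or}\qquad\lambda^2p^{3/2}\to0.$$
*If $\tau>1$ and $\lambda\ge n^{-1/2}$, the equivalence holds without any restriction on $p$.*

For $\tau>1$ and $n^{2/3}\ll p\ll n/\log n$, uniform consistency thus forces $\lambda\ll n^{-1/2}$. Such a penalty is smaller than the sampling error of a single entry of $S$.

### 3.3. The limit beyond the threshold

For penalties at or above the usual level, we can identify the limit of $\hat C$. Define
$$\theta=\operatorname*{argmin}_{u\in\mathbb R^m}\Big\{\tfrac12u^T\Sigma u-u^TB_0^T\zeta+|u|_1\Big\}.\tag{8}$$
Since $|B_0^T\zeta|_\infty=\tau$, we have $\theta\ne0$ exactly when $\tau>1$.

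**Theorem 3** (Limit of the plug-in estimator). *Assume (A1)–(A3), $\lambda\ge(\log n/n)^{1/2}$ and $\lambda^2p^{3/2}\to\infty$. For every $t>0$ there are designs $A_n\in\mathcal D_p$ of the form (5), of dimension $o(n)$, such that*
$$\|A_n-\operatorname{diag}(A_0,I)\|\to0\qquad\text{and}\qquad\hat C\to_P C+t\,\theta\theta^T.$$
*On the same designs, any data-dependent penalty $\hat\lambda$ with $\lambda\le\hat\lambda=O_P(\lambda)$ gives $\hat C=C+t(\hat\lambda/\lambda)^2\theta\theta^T+o_P(1)$.*

For $\tau>1$, the bias can therefore be arbitrarily large even when the design is asymptotically orthogonal in spectral norm.

## 4. An Example with Independent Errors

We now carry the error in $\hat C$ through to the regression step. Take $m=r=2$, $\omega>1$ and
$$A_0=\Sigma=I_2,\qquad B_0=\operatorname{diag}(1+1/\omega,\ 2).$$
Then $\zeta=(1,1)^T$ and $\theta=(1/\omega,1)^T$. On the designs of Theorem 3 with $t=\omega^2$,
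$$\hat C\to_P\begin{pmatrix}2&\omega\\ \omega&1+\omega^2\end{pmatrix}.\tag{9}$$
The GLASSO reports a strong conditional dependence between two conditionally independent responses. As in [8], let $w_{jk}=|\tilde\beta_{jk}|^{-\gamma}$, where $\gamma>0$ and $\tilde\beta_{jk}$ is the least squares estimator.

**Theorem 4** (Loss of the oracle variance). *In this example, under the conditions of Theorem 3, suppose that $\lambda_1n^{-1/2}\to0$ and $\lambda_1n^{(\gamma-1)/2}(\log n)^{-(\gamma+1)/2}\to\infty$. Then PWL selects the true model with probability tending to one, and*
$$\sqrt n(\hat\beta_{11}-\beta_{11})\to_d N(0,\,1+\omega^2/4).$$
*The separate weighted LASSO, obtained by replacing $\hat C$ with $I$ in (3), selects the true model with probability tending to one and attains the oracle variance $1$.*

The conditions on $\lambda_1$ are those of [8] up to a logarithmic factor. With $\lambda=(\log n/n)^{1/2}$, their oracle theorem for PWL therefore cannot be extended to all of $\mathcal D_p$ for any $p\gg(n/\log n)^{2/3}$.

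## 5. Discussion

We have characterized when the joint GLASSO yields a consistent plug-in estimator. Unequal variances are not needed for the failure, since all variables in our construction may have unit variance. For a standardized response with $r$ uncorrelated standardized predictors of equal effect, $\tau=(rR^2)^{1/2}$, where $R^2$ is the proportion of variance explained. The condition $\tau>1$ is then simply $R^2>1/r$.

Theorem 1 also gives a remedy. If the responses are divided by a constant larger than $\tau$ before (1) is solved, part 1 applies, and the estimate can be scaled back afterwards. The estimator of [16] is another option.

Several questions remain open. We do not settle the case $\tau=1$ with $p\gtrsim n$, and we keep $m$ and $r$ fixed. Data-dependent penalties are covered only in the range stated in Theorem 3. In particular, we do not determine which penalty cross-validation selects.

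## Appendix A. Proof of Lemma 1

We use the contraction principle [7, Section 4.2]. For independent random signs $\xi_i$, $1$-Lipschitz functions $\phi_i$ vanishing at zero, and a bounded set $\mathcal T$, it states that
$$E\sup_{u\in\mathcal T}\sum_i\xi_i\phi_i(u_i)\le E\sup_{u\in\mathcal T}\sum_i\xi_iu_i.$$

Let the $G_{jk}$, $j<k$, be independent Bernoulli$(1/4)$ variables. Let $\Xi=(\xi_{jk})$ be an independent symmetric matrix of random signs with zero diagonal. For $\phi(u)=u$ or $\phi(u)=|u|$, define
$$T_\phi=\sup_{D=D^T,\ \|D\|_*\le1}\ \sum_{j\ne k}(G_{jk}-\tfrac14)\phi(D_{jk})\ \ge0.$$
Symmetrization, followed by contraction conditionally on $G$, gives
$$ET_\phi\le4E\sup_D\sum_{j<k}\xi_{jk}G_{jk}\phi(D_{jk})\le4E\sup_D\sum_{j<k}\xi_{jk}D_{jk}=2E\|\Xi\|.$$
The last expectation is at most an absolute constant times $\sqrt N$ [13, Section 4.4]. Hence, for some realization, the sum of the two suprema is at most $K_0\sqrt N$. The first supremum equals $\|M\|$, and the bound on the second gives (4). ∎

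## Appendix B. Proof of Lemma 2

Let $\mathcal W$ be the set of symmetric matrices $W$ that have the same diagonal as $S$ and satisfy $|W-S|_\infty\le\lambda$. By (2),
$$\hat\Theta_{jk}(W_{jk}-\hat W_{jk})\le0\qquad\text{for all }j,k\text{ and all }W\in\mathcal W.\tag{B.1}$$
By concavity, $\hat W$ therefore maximizes $\log\det$ over the positive definite members of $\mathcal W$. This is the dual problem of Banerjee et al. [1]. The same statements hold for $W^\circ$ and $S_{xx}$.

Put $a=(I_m,-B^T)^T$. For $W\in\mathcal W$ with $W_{xx}\succ0$,
$$W_{yy}-W_{yx}W_{xx}^{-1}W_{xy}=a^TWa-(W_{xy}-W_{xx}B)^TW_{xx}^{-1}(W_{xy}-W_{xx}B).\tag{B.2}$$
We have $a^TSa=\mathcal E^T\mathcal E/n$, and the columns of $a$ have $L_1$ norm at most $1+\tau$. Thus $\|a^TWa-\Sigma\|\le\eta$.

### Appendix B.1. The first inequality

We may assume that $Q+\eta$ is below a small constant. Let $V$ attain (7). Define $\tilde W\in\mathcal W$ by
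$$\tilde W_{yy}=S_{yy},\qquad \tilde W_{xy}=S_{xy}+\lambda V,\qquad \tilde W_{xx}=W^\circ.$$
Then $\tilde W_{xy}-\tilde W_{xx}B=\nu+\lambda V-\lambda Z^\circ B$. By (B.2), the Schur complement of $\tilde W$ is at least $\Sigma-(Q+\eta)I\succ0$, so $\tilde W\succ0$.

Now $\det\hat W\ge\det\tilde W$ and $\det\hat W_{xx}\le\det W^\circ$. Therefore
$$\det\hat\Sigma\ge\det\{\Sigma-(Q+\eta)I\}.$$
Also $\hat\Sigma\preceq\Sigma+\eta I$ by (B.2). The eigenvalues of $(\Sigma+\eta I)^{-1}\hat\Sigma$ thus lie in $(0,1]$, and their product is at least $1-K(Q+\eta)$. Each of them obeys the same lower bound. Hence $\|\hat\Sigma-\Sigma\|\le K(Q+\eta)$, and inversion gives the claim.

### Appendix B.2. The second inequality

We may assume that $d=\Delta+\eta$ is below a small constant. Then $\|\hat C\|\le K$, $\|\hat\Sigma-\Sigma\|\le Kd$ and $\lambda\le d$. Write $W=\hat W_{xx}$ and $\check B=W^{-1}\hat W_{xy}$, and put
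$$F=W^{1/2}(\check B-B),\qquad F_0=W^{1/2}B,\qquad T=W^{-1/2}(W-W^\circ)W^{-1/2}.$$
By (B.2), $F^TF=a^T\hat Wa-\hat\Sigma$, so $\|F\|_F^2\le Kd$. Since $|W|_\infty\le2\kappa$, we also have $\|F_0\|_F^2\le2\kappa m\tau^2$.

Inequality (B.1) and its analogue for $W^\circ$ give
$$\operatorname{tr}\{\Theta^\circ(W-W^\circ)\}\le0\le\operatorname{tr}\{\hat\Theta_{xx}(W-W^\circ)\}.$$
Substituting $\hat\Theta_{xx}=W^{-1}+\check B\hat C\check B^T$, we obtain
$$\operatorname{tr}\{(\Theta^\circ-W^{-1})(W-W^\circ)\}\le\operatorname{tr}\{\hat C(F_0+F)^TT(F_0+F)\}.$$
The left side equals $\sum_it_i^2/(1-t_i)$, where $t_i<1$ are the eigenvalues of $T$. On the right side, $F_0^TTF_0=B^T(W-W^\circ)B$ has entries bounded by $2\tau^2\lambda$. Consequently,
$$\frac{\|T\|^2}{1+\|T\|}\le K\big(d+\sqrt d\,\|T\|\big).$$
For small $d$, this forces $\|T\|\le K\sqrt d\le1/2$, so $\Theta^\circ\preceq2W^{-1}$. Taking $V=\hat Z_{xy}$ in (7) yields
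$$Q\le2\|W^{-1/2}(\hat W_{xy}-W^\circ B)\|_F^2=2\|F+TF_0\|_F^2\le Kd.\qquad∎$$

## Appendix C. Proof of Theorem 1

Here and below we use two standard bounds [13]. For $q$-dimensional Gaussian data whose covariance matrix $\Gamma$ has bounded spectral norm,
$$|S-\Gamma|_\infty=O_P\big(\sqrt{\log(2q)/n}\big)\ \text{ if }\log q=o(n),\qquad \|S-\Gamma\|=O_P\big(\sqrt{q/n}\big)\ \text{ if }q=o(n).\tag{C.1}$$
In each part of the theorem $\log p=o(n)$, so Lemma 2 applies with probability tending to one. Since $\eta=O_P(n^{-1/2}+\lambda)$, it remains to bound $Q$.

Given $X$, the $k$-th column of $\nu$ is $N(0,\Sigma_{kk}S_{xx}/n)$. In part 1, a union bound gives $|\nu|_\infty\le(1-\tau)\lambda$ with probability tending to one. Then $V=Z^\circ B-\nu/\lambda$ is feasible in (7), and $Q=0$.

For the other parts, (2) shows that $\operatorname{tr}(S_{xx}\Theta^\circ)+\lambda|\Theta^\circ|_{\rm off}$ equals the number of predictors. Hence
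$$\operatorname{tr}(S_{xx}\Theta^\circ)\le p,\qquad E\operatorname{tr}(\nu^T\Theta^\circ\nu)\le\operatorname{tr}(\Sigma)\,p/n.\tag{C.2}$$
If $\tau\le1$, take $V=Z^\circ B$. This gives $Q=O_P(p/n)$ and proves part 2.

For part 3, take $V=0$. Then
$$Q\le O_P(p/n)+2\lambda^2\operatorname{tr}\{(Z^\circ B)^T\Theta^\circ Z^\circ B\}\le O_P(p/n)+2m\tau^2\lambda^2\min\{|\Theta^\circ|_1,\ p\|\Theta^\circ\|\}.$$
With probability tending to one, $S_{xx}\succeq I/(2\kappa)$. Since $S_{xx}^{-1}$ minimizes the unpenalized criterion,
$$|\Theta^\circ|_{\rm off}\le|S_{xx}^{-1}|_{\rm off}\le p\|S_{xx}^{-1}\|_F\le2\kappa p^{3/2}.$$
Moreover, $\operatorname{tr}\Theta^\circ\le2\kappa p$ by (C.2). This proves the first claim of part 3. If $\lambda p\le1/(4\kappa)$, then $W^\circ\succeq S_{xx}-\lambda pI\succeq I/(4\kappa)$. Thus $\lambda^2p\|\Theta^\circ\|\le\lambda$, which proves the second claim. ∎

## Appendix D. Proof of Lemma 3

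We take $\rho_0$ small enough throughout. The definition of $\rho$ gives
$$\lambda\le e\le\rho\alpha,\qquad \lambda\sqrt N\le\rho^2,\qquad 1/(\alpha N)\le\rho^2.\tag{D.1}$$

### Appendix D.1. Part 1

The vectors $x_g$ and $y$ are conditionally independent given $x_0$, so (5) gives $\Gamma_{gc}\Gamma_{cc}^{-1}=L^*$. The matrix $\Gamma_{cc}$ is fixed and positive definite. Also $|\Gamma_{gc}|_\infty\le K\alpha$ and $|W-\Gamma|_\infty\le e$. Part 1 follows, together with the bounds
$$\|W_{cc}^{-1}\|\le K,\qquad |W_{gc}|_\infty\le K\alpha,\qquad |L|_\infty\le K\alpha.$$

### Appendix D.2. Part 2

Write $P=\Theta_{gg}$ and $U=S_{gg}-W_{gc}W_{cc}^{-1}W_{cg}$. Block inversion gives $P^{-1}=U+\lambda Z_{gg}$. By (2), $P$ is therefore the minimizer of $\ell(\cdot)+\lambda|\cdot|_{\rm off}$, where
$$\ell(P)=\operatorname{tr}(UP)-\log\det P.$$
Since $\|W_{gc}W_{cc}^{-1}W_{cg}\|_F\le K\alpha^2N=Kh^2$, we have
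$$\|U-I\|\le\tfrac18+h+Kh^2\le\tfrac14,\qquad \|P^{-1}-(I-H)\|_F\le eN+Kh^2.\tag{D.2}$$

*Step 1 (the bounded part of $P$).* Let $f(u)=\min(1/u,2)$, which is $4$-Lipschitz on $(0,\infty)$. Put $P_1=f(P^{-1})$ and $P_2=P-P_1$. Then $P_2\succeq0$ and $P_1^{-1}P_2=P_2/2$.

If positive definite matrices $J$ and $J'$ have eigenpairs $(a_i,u_i)$ and $(b_j,v_j)$, then
$$\|f(J)-f(J')\|_F^2=\sum_{i,j}\{f(a_i)-f(b_j)\}^2(u_i^Tv_j)^2\le16\|J-J'\|_F^2.$$
Furthermore, $f(I-H)=(I-H)^{-1}$ and $\|(I-H)^{-1}-I-H\|_F\le2h^2\sqrt N$. By (D.2), the matrix $R=P_1-I-H$ satisfies
$$|R|_1\le N\|R\|_F\le K(eN^2+h^2N^{3/2})=K\alpha N^2(e/\alpha+h)\le K\rho\mu N^2.\tag{D.3}$$

*Step 2 (comparison with $P_1+\mu\mathbf 1\mathbf 1^T$).* Convexity of $\ell$ and (D.2) give
$$\ell(P)\ge\ell(P_1)+\operatorname{tr}\{(U-P_1^{-1})P_2\}\ge\ell(P_1)+\tfrac14\operatorname{tr}P_2.$$
Monotonicity of the determinant gives $\ell(P_1+\mu\mathbf 1\mathbf 1^T)\le\ell(P_1)+\frac54\mu N$. By the optimality of $P$,
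$$\tfrac14\operatorname{tr}P_2+\lambda\big(|P|_{\rm off}-|P_1+\mu\mathbf 1\mathbf 1^T|_{\rm off}\big)\le\tfrac54\mu N.\tag{D.4}$$

*Step 3 (the large part of $P$).* Let $D=P_2-\mu\mathbf 1\mathbf 1^T$, so that $\|D\|_*\le\operatorname{tr}P_2+\mu N$. Off the diagonal, $P_1+\mu\mathbf 1\mathbf 1^T=4\mu G+R$ and $P=4\mu G+R+D$. By the triangle inequality and (4),
$$\begin{aligned}|P|_{\rm off}-|P_1+\mu\mathbf 1\mathbf 1^T|_{\rm off}&\ge|D|_{\rm off}-2\sum_{j,k}G_{jk}|D_{jk}|-2|R|_1\\&\ge\tfrac12|D|_{\rm off}-2K_0\sqrt N(\operatorname{tr}P_2+\mu N)-2|R|_1.\end{aligned}$$
By (D.1), $2K_0\lambda\sqrt N\le1/8$. Substitution in (D.4) yields
$$\tfrac18\operatorname{tr}P_2+\tfrac\lambda2|D|_{\rm off}\le2\mu N+2\lambda|R|_1.$$
The diagonal of $D$ has $L_1$ norm at most $\operatorname{tr}P_2+\mu N$, and $\lambda\le1$. Using (D.3),
$$|D|_1\le K(\mu N/\lambda+|R|_1)\le K\rho\mu N^2.$$

Finally, $P-\mu\mathbf 1\mathbf 1^T=(I+H)+R+D$. We have $|(I+H)v|_1\le2N|v|_\infty$, and $N\le K\rho\mu N^2$ by (D.1). This proves part 2.

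### Appendix D.3. Part 3

From $\Theta W=I$ we get $\Theta_{gc}=-PL$. The column of $\Theta_{gc}$ corresponding to $l$ is thus $v=-Pl$, and $z^Tv=|v|_1$ by (2). Part 2 gives $|v+\mu N\bar l\,\mathbf 1|_1\le K\rho\mu N^2|l|_\infty$. Hence
$$-\mu N^2\bar z\,\bar l\ge\mu N^2|\bar l|-2K\rho\mu N^2|l|_\infty,$$
which is the first claim. For the $i$-th relevant predictor, part 1 and (D.1) give $-\zeta_i\bar l\ge\alpha/2$ and $|l|_\infty\le2\alpha$. Therefore $0\le1-\zeta_i\bar z\le K\rho$. ∎

## Appendix E. Proofs of Theorem 2 and Corollary 1

### Appendix E.1. Theorem 2

Take $N=\min(p-r,\lceil\lambda^{-4/3}\rceil)$ and a small fixed $h$. By (6), $A(N,h)\in\mathcal D_p$. We have $\lambda N\to\infty$, $\lambda\sqrt N\to0$ and $N\log N=o(n)$. By (C.1), $\rho=h+o_P(1)$. With probability tending to one, Lemma 3 therefore applies to $x$ alone with $\rho\le2h$, and Lemma 2 applies as well.

Let $k$ index the column used to define $\zeta$. For any $V$ with $|V|_\infty\le1$, let $v$ be the $k$-th column of $V-Z^\circ B$. Then $|v|_\infty\le1+\tau$, and part 3 of Lemma 3 gives
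$$\bar v_g\le1-\sum_{i\le r}\zeta_i\beta_{ik}+K\rho=1-\tau+K\rho.$$

Let $u$ be the indicator vector of the block $g$. We have $\Theta^\circ_{g0}=-\Theta^\circ_{gg}L$ and $|L|_\infty\le K\alpha\le K\rho$. Part 2 of Lemma 3 then gives
$$u^T\Theta^\circ v=\mathbf 1^T\Theta^\circ_{gg}(v_g-Lv_0)\le-\mu N^2(\tau-1-K\rho),\qquad u^T\Theta^\circ u\le\mu N^2(1+K\rho).$$
For small enough $h$, the Cauchy–Schwarz inequality yields $v^T\Theta^\circ v\ge\frac12(\tau-1)^2\mu N^2$, simultaneously for all $V$.

Applying $\|a+b\|^2\ge\frac12\|a\|^2-\|b\|^2$ to the $k$-th column in (7), and using (C.2), we obtain
$$Q\ge\tfrac14(\tau-1)^2\lambda^2\mu N^2-\operatorname{tr}(\nu^T\Theta^\circ\nu)=\frac{(\tau-1)^2h}{16K_0}\lambda^2N^{3/2}-O_P(p/n).$$
For large $n$, $\lambda^2N^{3/2}\ge\frac12\min(1,\lambda^2p^{3/2})$. The second inequality of Lemma 2 completes the proof. ∎

### Appendix E.2. Corollary 1

Sufficiency follows from parts 2 and 3 of Theorem 1. Conversely, suppose that $\tau>1$ and that $\lambda^2p^{3/2}$ is bounded away from zero along a subsequence. Along it, $p\to\infty$ and $\lambda p=(\lambda^2p^{3/2})^{1/2}p^{1/4}\to\infty$. Since $\delta_n\to0$, Theorem 2 rules out uniform consistency.

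Now let $\tau>1$ and $\lambda\ge n^{-1/2}$, with $p$ arbitrary. If $\lambda^2p^{3/2}\to0$, then $p=o(n^{2/3})$ and the first assertion applies. Otherwise, apply the first assertion to $p'=\min(p,\lceil\lambda^{-4/3}\rceil)=O(n^{2/3})$, and use $\mathcal D_{p'}\subset\mathcal D_p$. ∎

## Appendix F. Proof of Theorem 3

Take $A_n=A(N,h)$ with
$$h=\max\{\lambda^{1/5},(\lambda^2p^{3/2})^{-1/2}\},\qquad N=\Big\lceil\Big(\frac{4K_0t}{h\lambda^2}\Big)^{2/3}\Big\rceil.$$
Then $h\to0$, $N=o(p)$, $\lambda N\to\infty$ and $\lambda^2\mu N^2\to t$. Also
$$\lambda/\alpha=O(\lambda^{1/3}h^{-4/3})=O(\lambda^{1/15}),$$
which implies $N=o(\lambda^{-2})=o(n)$. The claims about $A_n$ follow from (6). By (C.1), $e=O_P(\lambda)$ and $\rho=o_P(1)$. Lemma 3 therefore applies to $(y,x)$ with probability tending to one.

Let $L_y$ consist of the response columns of $L$, and put $\hat\theta=-L_y^T\mathbf 1/(\lambda N)$. By part 1 of Lemma 3, $|L_y|_\infty=O_P(\lambda)$, so $\hat\theta=O_P(1)$. Block inversion gives $\hat\Theta_{cc}=\hat W_{cc}^{-1}+L^T\hat\Theta_{gg}L$. Since $(\Gamma_{cc}^{-1})_{yy}=C$, part 2 yields
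$$\hat C=C+\lambda^2\mu N^2\{\hat\theta\hat\theta^T+o_P(1)\}+O_P(\lambda).\tag{F.1}$$

It remains to show that $\hat\theta\to_P\theta$. Let $a_0=(I_m,-B_0^T)^T$, so that $\Gamma_{cc}a_0=(\Sigma,0)^T$ and $S_{gc}a_0=\nu_g$. Multiplying $\hat W_{gc}=L\hat W_{cc}$ by $a_0$ gives
$$\big|\nu_g+\lambda(\hat Z_{gy}-\hat Z_{g0}B_0)-L_y\Sigma\big|_\infty\le Ke\alpha=o_P(\lambda).$$
Average over the $N$ rows, and put $\hat z=\hat Z_{gy}^T\mathbf 1/N$. The average row of $\nu_g$ is $O_P(n^{-1/2})=o_P(\lambda)$. By part 3 of Lemma 3,
$$\Sigma\hat\theta=B_0^T\zeta-\hat z+o_P(1),\qquad|\hat z|_\infty\le1,\qquad \hat z^T\hat\theta\ge|\hat\theta|_1-o_P(1).$$

The optimality condition for (8) is $\Sigma\theta=B_0^T\zeta-z$, where $|z|_\infty\le1$ and $z^T\theta=|\theta|_1$. Hence
$$(\hat\theta-\theta)^T\Sigma(\hat\theta-\theta)=-(\hat\theta-\theta)^T(\hat z-z)+o_P(1)\le|\hat\theta|_1-\hat z^T\hat\theta+o_P(1)=o_P(1).$$
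Together with (F.1), this gives the limit.

Lemma 3 is deterministic, and the probability bounds used here do not involve the penalty. The argument therefore holds with $\hat\lambda$ in place of $\lambda$ on the same designs. Since $\hat\lambda^2\mu N^2=t(\hat\lambda/\lambda)^2+o_P(1)$, the last assertion follows. ∎

## Appendix G. Proof of Theorem 4

### Appendix G.1. Asymptotic distribution

Let $\hat B$ minimize (3) over matrices supported on $\{(1,1),(2,2)\}$, and put $u_k=\sqrt n(\hat\beta_{kk}-\beta_{kk})$. With probability tending to one, $S_{xx}\succeq I/2$. On this event, the least squares errors are conditionally Gaussian with variances at most $2/n$. Thus
$$\max_{j,k}|\tilde\beta_{jk}-\beta_{jk}|=O_P\big(\sqrt{\log n/n}\big).\tag{G.1}$$
In particular, $\lambda_1w_{kk}=o_P(\sqrt n)$ for $k=1,2$. The optimality conditions for $\hat B$ become
$$\sum_{l=1}^2\hat C_{kl}\{\sqrt n\,\nu_{kl}-(S_{00})_{kl}u_l\}=o_P(1),\qquad k=1,2.$$
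Using (9) and $S_{00}\to_PI_2$, we obtain $u=O_P(1)$ and
$$u_1=\sqrt n\,\nu_{11}+\frac\omega2\sqrt n\,\nu_{12}+o_P(1).$$
The pair $\sqrt n(\nu_{11},\nu_{12})$ converges to $N(0,I_2)$, so $u_1\to_dN(0,1+\omega^2/4)$.

### Appendix G.2. Selection consistency

At $\hat B$, the gradient of the first term of (3) is $-2n\{\nu-S_{xx}(\hat B-B)\}\hat C$. Its largest entry is $O_P(\sqrt{n\log n})$. By (G.1) and the condition on $\lambda_1$,
$$\min_{\beta_{jk}=0}\ \frac{\lambda_1w_{jk}}{\sqrt{n\log n}}\to_P\infty.$$
With probability tending to one, $\hat B$ therefore satisfies the optimality conditions of the unrestricted problem, and its two free entries are nonzero. That problem is strictly convex, so $\hat B$ is the PWL estimator.

Replacing $\hat C$ by $I$ throughout gives the same selection result and $u_1=\sqrt n\,\nu_{11}+o_P(1)$. This proves the claim for the separate weighted LASSO. ∎
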